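\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bN}{\mathsf{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Gradient-free second order ensemble Langevin sampling:\\
amortized cost $\tO(N\kappa^{1/4+\alpha})$ for log-concave targets with $\kappa\le N^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
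We study how many exact evaluations of a potential $\Phi$ are needed to sample $\exp(-\Phi)$ on $\R^N$ when no derivatives are available. Let $\Phi$ be strongly convex, with known minimizer and Hessian condition number $\kappa\le N^2$, and fix $\alpha>0$. We construct a sampler that spends $\tO(N^2\kappa)$ evaluations once, on a pilot ensemble, and then $\tO(N\kappa^{1/4+\alpha})$ evaluations per effective sample. The total variation error enters only through logarithms. The cost per sample is below the $N\sqrt\kappa$ that any gradient-based sampler without side information needs when its gradients are computed by differences. The method simulates second order Langevin dynamics preconditioned by the covariance of the pilot ensemble. It replaces each time average of the force by the gradient at one auxiliary point, and removes the resulting error by rejection on path space.
\end{abstract}

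\noindent\textbf{Keywords.} Sampling; ensemble method; second order Langevin equation; derivative-free method; query complexity.

\noindent\textbf{AMS subject classifications.} 65C05; 65C30; 62F15; 68Q25.

\section{Introduction}
\subsection{Set-Up}

Let $\pi\propto\exp(-\Phi)$ be a probability density on $\R^N$, $N\ge2$, with mean $\mu$ and covariance $\Sigma$. An algorithm may evaluate $\Phi$ exactly at points of its choice, and its \emph{cost} is the number of evaluations. The gradient $D\Phi$ is not available.

Liu, Stuart and Wang \cite{LSW} proposed to combine three devices in this setting: momentum, preconditioning by an ensemble covariance, and a gradient-free approximation of the force. Their convergence rates concern Gaussian targets. We ask what the combination can achieve for general log-concave targets.

Given an ensemble $\{q^{(i)}\}_{i=1}^I$ with empirical mean $\bar q$ and covariance $\cC$, consider
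\begin{equation}\label{sde}
\begin{aligned}
dq&=\bigl(p-\delta\,\cC D\Phi(q)\bigr)\,dt+\sqrt{2\delta\,\cC}\,dW',\\
dp&=-\bigl(\cC D\Phi(q)+p\bigr)\,dt+\sqrt{2\,\cC}\,dW.
\end{aligned}
\end{equation}
We keep $\cC$ fixed, so that $\Pi=\pi\otimes\bN(0,\cC)$ is invariant. The general framework of \cite{LSW} allows diffusion in the position variable, although their method sets it to zero. A small positive $\delta$ is essential here.

\begin{assumption}\label{ass}
The potential $\Phi$ is convex and twice continuously differentiable. We are given $\bar q$, $\cC$ and $L\ge1$ such that
\[
\tfrac12\cC\preceq\Sigma\preceq2\cC,\qquad |\cC^{-1/2}(\bar q-\mu)|\le c_0,\qquad \cC^{1/2}D^2\Phi\,\cC^{1/2}\preceq L\,\Id,
\]
where $c_0>0$ is a small universal constant.
\end{assumption}

\begin{theorem}\label{main}
For every $\alpha>0$ there is $k=k(\alpha)$ with the following property. Under Assumption~\ref{ass}, for every $\varepsilon\in(0,\frac12]$ there are a $\pi$-invariant Markov kernel $P$, and an algorithm with transition kernel $\widehat P$ and cost at most
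\[
k\,(N+\sqrt L)\,L^{1/4+\alpha}\log^k(NL/\varepsilon),
\]
such that
\[
\|Pf\|_{L^2(\pi)}\le\varepsilon\|f\|_{L^2(\pi)}\ \text{ whenever }\pi(f)=0,\qquad
\int\|\widehat P(q,\cdot)-P(q,\cdot)\|_{\rm TV}\,\pi(dq)\le\varepsilon .
\]
In particular, if $\pi_0\le\beta\pi$ then $\|\pi_0\widehat P-\pi\|_{\rm TV}\le2\beta\varepsilon$.
\end{theorem}

The kernel $P$ draws $p\sim\bN(0,\cC)$ and runs \eqref{sde}, with $\delta$ about $L^{-1/2}$, for a time $O(\log N\log(1/\varepsilon))$. The next theorem includes the cost of producing the ensemble. In it, $\tO$ hides a constant and a power of $\log(nN\kappa/\varepsilon)$, both depending only on $\alpha$.

\begin{theorem}\label{ens}
Let $\Phi\in C^2$ satisfy $m\,\Id\preceq D^2\Phi\preceq\kappa m\,\Id$, where $m>0$, $\kappa$ and the minimizer of $\Phi$ are known. For $\alpha>0$, $n\ge1$ and $\varepsilon\in(0,\frac12]$ there is an algorithm of cost
\[
\tO\bigl(N^2\kappa+n\,(N+\sqrt\kappa)\,\kappa^{1/4+\alpha}\bigr)
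\]
that outputs $n$ points. Their joint law is within $\varepsilon$ in total variation of the law of a sequence $X_1,\dots,X_n$ in which every $X_i$ has law $\pi$ and
\[
|\mathrm{Cov}(f(X_i),g(X_j))|\le\varepsilon^{|i-j|}\sqrt{\mathrm{Var}_\pi f\;\mathrm{Var}_\pi g}\qquad\text{for all }f,g\in L^2(\pi).
\]
\end{theorem}

\begin{remark}
The last display is what we mean by $n$ effective samples; we do not claim independence in total variation. Only evaluations are counted. The remaining arithmetic is heavy and the logarithmic powers are large, so these are complexity results and not yet a practical method. We do not claim that the exponent $1/4$ is optimal.
\end{remark}

\subsection{Literature Review}

Affine invariant ensemble samplers originate in \cite{GW}. Langevin versions appear in \cite{LMW,GHLS,LSW}, and exponential convergence of the first order mean field model is proved in \cite{TC}. The ensemble Kalman approximation that makes \cite{GHLS,LSW} gradient-free is in general biased for nonlinear forward maps. Quantitative studies of covariance preconditioning \cite{HL,HMN} work through the condition number after preconditioning. As \cite{HL} shows, there are targets for which no linear map reduces that number. Theorem~\ref{ens} covers these targets too.

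The closest complexity results are of three kinds.
\begin{itemize}
\item Random walk Metropolis costs $\tO(N\kappa)$ per sample \cite{ALPW}.
\item Momentum gives a square root acceleration in continuous time \cite{CLW}. See \cite{CCRZ,YGC} for recent high-accuracy algorithms, and \cite{OAI} for subpolynomial dependence on $N$ when $\kappa\le2$. Without side information, about $\min(\sqrt\kappa,N)$ gradients are necessary even for Gaussians \cite{CDLLN}. Computing them by differences costs $N\sqrt\kappa$ when $\kappa\le N^2$. This is also the accelerated rate in derivative-free optimization \cite{NS}.
\item Given the covariance and a warm start, any log-concave target can be sampled at cost $\tO(N^2)$ \cite{KV,K}.
\end{itemize}
Theorem~\ref{main} improves on $\min(N\sqrt L,N^2)$ by nearly $L^{1/4}$ throughout the range $L\le N^2$. At $L=N^2$ its cost is $\tO(N^{3/2+2\alpha})$.

Several of our tools are borrowed. Dynamics of the form \eqref{sde} are studied in \cite{LZT}, and our relaxation estimate follows \cite{DMS,CLW,FLL}. Poisson rejection on path space is due to \cite{BR}; its use with clipped unbiased estimators follows \cite{CCDR,CCRZ}. Our telescoping estimator is of multilevel type \cite{Gi}. The auxiliary points are found by combining Gordon's theorem \cite{Go}, the proximal extragradient step of \cite{SS} and the recursive regularization of \cite{AZ}. The geometric input comes from \cite{K,BK}.

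\subsection{Our Contributions}
We prove Theorems~\ref{main} and~\ref{ens} in three steps, all under Assumption~\ref{ass}.
\begin{enumerate}
\item We show that time averages of the force along \eqref{sde} lie in convex sets of small Gaussian width. This is the effect of the ensemble covariance.
\item We build unbiased estimators of these averages that have small norm and whose components cost only a few evaluations each.
\item We rewrite \eqref{sde} so that the force acts on the momentum only through such averages, and simulate the rewritten system by rejection.
\end{enumerate}

Section~\ref{s2} interprets the results for inverse problems. Section~\ref{s3} treats the dynamics in equilibrium, Section~\ref{s4} the force estimators, and Section~\ref{s5} the time integration. Section~\ref{s6} concludes. All proofs are in the appendix, Section~\ref{s7}.

\section{Inverse Problem}\label{s2}

Suppose that $y=\mathcal G(q)+\eta$, where the noise has density proportional to $e^{-\Psi}$ and the prior on $q$ is $\bN(0,\Gamma_0)$. The posterior potential is
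\[
\Phi(q)=\Psi(y-\mathcal G(q))+\tfrac12|\Gamma_0^{-1/2}q|^2 .
\]
One evaluation of $\Phi$ takes one forward solve and no adjoint solve.

Assume that $\Phi$ satisfies the hypotheses of Theorem~\ref{ens} with $\kappa\le N^2$; convexity is a real restriction when $\mathcal G$ is nonlinear. For $|f|\le1$, the average of $f$ over the $n$ outputs has mean square error at most $3\,\mathrm{Var}_\pi(f)/n+4\varepsilon$. A posterior expectation can therefore be computed to root mean square error $e$ with $\tO(N^2\kappa+N\kappa^{1/4+\alpha}e^{-2})$ forward solves. The posterior need not be close to Gaussian.

\section{The Dynamics In Equilibrium}\label{s3}

\subsection{Conventions}

Equation \eqref{sde} is affine invariant, so we change variables to make $\bar q=0$ and $\cC=\Id$. If $L>N^2$, we append independent standard Gaussian coordinates until the dimension is $\lceil\sqrt L\rceil$. We may thus assume that $L\le N^2$.

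Put $\ell=k_0\log(N/\varepsilon)$ and $\Theta=N\ell/\varepsilon$, with $k_0$ large depending on $\alpha$. The letters $c,C$ denote universal constants. We write $X\lesssim Y$ if $X/Y$ is at most a constant times a power of $\ell$, both depending only on $\alpha$.

Fix an integer $J\ge2/\alpha$ and let $b=\lceil\max(L^{1/(2J)},C\ell)\rceil$. We replace $L$ by $b^{2J}$, which enlarges it by a factor $\lesssim1$, and set
\begin{equation}\label{par}
h=L^{-1/4},\qquad\delta=h^2,\qquad\text{so that}\qquad h^{-2}=b^J\lesssim N,\qquad b^4\le L^\alpha .
\end{equation}

With $G$ a standard Gaussian vector, define
\[
B(y,x)=\Phi(y)-\Phi(x)-\ip{D\Phi(x)}{y-x},\qquad \beta_u(x)=\E\Phi(x+\sqrt u\,G)-\Phi(x).
\]
We often use the standard inequality
\begin{equation}\label{coco}
|D\Phi(y)-D\Phi(x)|^2\le2L\,B(y,x).
\end{equation}

\subsection{Relaxation and Size of the Force}

\begin{proposition}\label{mix}
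The semigroup of \eqref{sde} at time $t$ has norm at most $2\exp(-ct/\log N)$ on mean-zero functions in $L^2(\Pi)$.
\end{proposition}

We fix a horizon $t\lesssim1$, a multiple of $h$, at which this bound is at most $\varepsilon$.

\begin{proposition}\label{stat}
Let $X\sim\pi$ and $M=C\ell$.
\begin{enumerate}
\item[(a)] The inequality $\Phi(y)\le\min\Phi+2N$ holds at $y=0$, and at $y=G/M$ with probability at least $1-e^{-\ell}$. Moreover $\E\Phi(G/M)\le\min\Phi+3N$.
\item[(b)] In $L^r$ norm, for $r=O(\ell)$, we have $|D\Phi(X)|^2\lesssim N/\delta$, $\Delta\Phi(X)\lesssim N/\delta$, and $\beta_u(X)\lesssim uN/\delta$ for $u\le1/L$.
\end{enumerate}
\end{proposition}

\subsection{Estimates Along Paths}

Let $(q_i,p_i)$, $0\le i\le t/\sigma$, be the Euler--Maruyama chain for \eqref{sde}, started from $\Pi$:
\begin{equation}\label{euler}
\begin{aligned}
q_{i+1}&=q_i+\sigma\bigl(p_i-\delta D\Phi(q_i)\bigr)+\sqrt{2\delta\sigma}\,\xi_i',\\
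p_{i+1}&=p_i-\sigma\bigl(D\Phi(q_i)+p_i\bigr)+\sqrt{2\sigma}\,\xi_i .
\end{aligned}
\end{equation}
The step $\sigma$ is a large negative power of $\Theta$, and the cost will depend on it only logarithmically. A probability or an error is \emph{negligible} if it can be made smaller than any prescribed power of $1/\Theta$, by choosing first the exponent of $\sigma$ and then $k_0$. A number is \emph{moderate} if it is at most a fixed power of $\Theta$.

\begin{proposition}\label{path}
Outside an event of negligible probability, the following hold for all $i\le j$, with $s=(j-i)\sigma$.
\begin{enumerate}
\item[(i)] $|q_i|^2\lesssim N$ and $|D\Phi(q_i)|^2\lesssim N/h^2$.
\item[(ii)] If $s\le h^2$, then $B(q_j,q_i)+B(q_i,q_j)+\beta_{\delta s}(q_i)\lesssim Ns$.
\item[(iii)] If $s\le h$, then $\sigma\sum_{i\le l<j}B(0,q_l)\lesssim Nh$ and $\bigl|\sigma\sum_{i\le l<j}D\Phi(q_l)\bigr|^2\lesssim Nh$.
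\end{enumerate}
\end{proposition}

Thus the force has squared norm at most about $N\sqrt L$, while its average over a time $h$ has squared norm at most about $NL^{1/4}$. The next section gives access to this average without paying for all its terms.

\section{Gradient-Free Force Estimators}\label{s4}

\subsection{Derivatives Via Differences}

A vector $\theta$ is \emph{accessible at cost $k$} if, for any unit vector $e$, the product $\ip\theta e$ can be computed to negligible error with $\lesssim k$ evaluations. A difference quotient makes $D\Phi(x)$ accessible at cost $1$. An \emph{estimator of cost $k$} is a random vector that can be drawn without evaluations and whose realizations are all accessible at cost $k$.

For $z\in\R^N$ and $a>0$, define the $a$-subdifferential
\[
S(z,a)=\{\theta:\ \Phi(x)\ge\Phi(z)-a+\ip\theta{x-z}\ \text{for all }x\}.
\]
It is compact and convex, and it contains $D\Phi(x)$ whenever $B(z,x)\le a$. Let $w(T)=\E\sup_{\theta\in T}\ip G\theta$ denote Gaussian width. Taking $x=z+\sqrt u\,G$ and $x=z+(\theta-D\Phi(z))/L$ in the definition gives, respectively,
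\begin{equation}\label{width}
w(S(z,a))\le\frac{a+\beta_u(z)}{\sqrt u},\qquad\diam S(z,a)\le\sqrt{8La}.
\end{equation}

With $\Phi^*$ the convex conjugate, Lagrange duality gives
\begin{equation}\label{trunc}
\Phi_{z,a}(x):=\max_{\theta\in S(z,a)}\{\ip\theta x-\Phi^*(\theta)\}
=\min_{s\ge1}\Bigl\{s\,\Phi\Bigl(z+\frac{x-z}s\Bigr)-(s-1)(\Phi(z)-a)\Bigr\}.
\end{equation}
Since $\Phi^*$ is $1/L$-strongly convex, $D\Phi_{z,a}$ is $L$-Lipschitz and takes its values in $S(z,a)$. Also $\Phi_{z,a}(z)=\Phi(z)$.

The function of $s$ in \eqref{trunc} is convex and $(a+L|x-z|^2/2)$-Lipschitz, and it is minimized at some $s\le1+L|x-z|^2/(2a)$. Ternary search and a difference quotient therefore make $D\Phi_{z,a}(x)$ accessible at cost $1$, provided that $a^{\pm1}$ and $|x-z|$ are moderate.

\subsection{Replacing a Vector By One Gradient}

\begin{proposition}\label{solve}
Fix an integer $j\le 2J$, $j\ge0$. Let $f:\R^n\to\R$ be convex with $L'$-Lipschitz gradient. Suppose that $Df$ takes its values in a compact convex set $T$ with
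\[
w(T)\le r\sqrt n,\qquad\diam T\le r\,b^{j/2}.
\]
Let $Q$ be a known quadratic with Hessian $\Id/\eta$, and let $n$, $L'$, $r^{\pm1}$, $\eta^{\pm1}$, $|Df(0)|$ and $|DQ(0)|$ be moderate. Then $\lesssim nb^4$ directional derivatives of $f$, each with negligible error, suffice to find $x$ with $|D(f+Q)(x)|\le2r$. The failure probability is negligible.
\end{proposition}

\begin{proposition}\label{comp}
Let $S=S(z,a)$, and let $w\ge w(S)$ and $r\ge\sqrt a$ be given. Let $\theta$ be accessible at cost $b$, and let $w$, $r$, $1/a$, $|\theta|$ and $|D\Phi(z)|$ be moderate. With $\lesssim b^4(b+w^2/r^2)$ evaluations one can find a vector $g=D\Phi_{z,a}(x)$, accessible at cost $1$, such that
\[
|g-\theta|\le4\dist(\theta,S)+Cr .
\]
The failure probability is negligible.
\end{proposition}

The vector $g$ is stored through the triple $(z,a,x)$. Its $N$ coordinates are never computed.

\subsection{Estimating the Impulse}

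Divide $[0,t]$ into \emph{windows} of length $h$, and each window into $b^J$ \emph{cells} of length $h^3$. For a step $i$ in the window starting at step $i_0$, let
\[
F_i=\sigma\sum_{i_0\le l<i}D\Phi(q_l).
\]
Let $F^-$ be the same sum over the whole preceding window, with $F^-=0$ in the first window.

\begin{proposition}\label{tree}
Along the chain \eqref{euler}, one can maintain unbiased estimators of $F_i$ and $F^-$ of cost $b$. This takes $\lesssim b^4N$ evaluations per window, all made at the ends of cells. Outside an event of negligible probability, every realization of every one of these estimators has norm $\lesssim\sqrt{Nh}$.
\end{proposition}

Unbiasedness is conditional on the path and on all earlier computations. It holds whether or not the calls to Proposition~\ref{comp} have succeeded.

\section{Time Integration}\label{s5}

We postpone the impulse received in each window and apply it evenly during the next one. The outstanding amount is
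\[
R_i=F_i+\Bigl(1-\frac{(i-i_0)\sigma}h\Bigr)F^-,\qquad R_{i+1}-R_i=\sigma\Bigl(D\Phi(q_i)-\frac{F^-}h\Bigr).
\]
The second identity also holds at the last step of a window. In the variable $v_i=p_i+R_i$, the chain \eqref{euler} becomes
\begin{equation}\label{free}
q_{i+1}=q_i+\sigma v_i+\sqrt{2\delta\sigma}\,\zeta_i^{q},\qquad v_{i+1}=(1-\sigma)v_i+\sqrt{2\sigma}\,\zeta_i^{v}.
\end{equation}
Given the past, $\zeta_i=(\zeta_i^q,\zeta_i^v)$ has law $\bN(u_i,\Id)$, where
\begin{equation}\label{shift}
u_i=\sqrt{\frac\sigma2}\,\Bigl(-\frac{R_i}h-hD\Phi(q_i),\ \ R_i-\frac{F^-}h\Bigr).
\end{equation}
This rewriting is exact. The potential does not appear in \eqref{free}, so it remains only to sample the $\zeta_i$.

\begin{proposition}\label{rej}
Let $n=2^d$ be moderate. Let $\mathsf P$ be a law for $\zeta_0,\dots,\zeta_{n-1}\in\R^{2N}$ under which $\zeta_j$, given its predecessors, has law $\bN(u_j,\Id)$. Suppose that from $\zeta_0,\dots,\zeta_{j-1}$ one can draw unbiased estimators, of cost $k$, $U_j$ of $u_j$ and $U_{ij}$ of $u_j-u_i$ for $i<j$. Call $j$ \emph{regular} if all their realizations satisfy
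\[
n|U_j|^2\le\nu^2,\qquad n^2|U_{ij}|^2\le\nu^2(j-i),\qquad\text{where }\nu=c/\ell^2 .
\]
If $\mathsf P(\text{some $j$ is not regular})\le\rho$, then $\lesssim k$ evaluations produce a sample whose total variation distance from $\mathsf P$ is at most $C\sqrt\rho$ plus a negligible term.
\end{proposition}

\paragraph{The algorithm.} Choose a block length $\tau$ that divides $h^3$ and equals $h/N$ divided by a sufficiently large factor $\lesssim1$. This is possible by \eqref{par}. Take $\tau/\sigma$ to be a power of two.
\begin{enumerate}
\item Given $q_0$, draw $v_0\sim\bN(0,\Id)$.
\item On each block of length $\tau$, sample the $\zeta_i$ by Proposition~\ref{rej} and advance by \eqref{free}.
\item At the end of each cell, update the estimators of Proposition~\ref{tree}.
\item Return the position at time $t$. If the budget of Theorem~\ref{main} runs out first, return $q_0$.
\end{enumerate}

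The exponent $1/4$ comes from balancing two costs. Per unit time, rejection uses about $N/h$ evaluations. The estimators use about $Nh\sqrt L$, because about $\sqrt L$ averages must each be replaced by one gradient, at cost $Nh$ apiece.

\section{Conclusions}\label{s6}

For strongly log-concave targets with $\kappa\le N^2$, momentum and an ensemble covariance together give gradient-free sampling at amortized cost $\tO(N\kappa^{1/4+\alpha})$, with logarithmic dependence on the bias. We do not know the optimal exponent. It is also open whether the pilot stage can be replaced by a covariance that evolves with the particles, as in \cite{LSW}. Finally, our estimators stay unbiased whatever auxiliary points are used. A cheap heuristic for choosing these points may therefore lead to a practical variant.

\section{Appendix}\label{s7}

\subsection{Proof of Proposition \ref{mix}}
\begin{proof}
By \cite{K}, an isotropic log-concave measure has Poincar\'e constant at most $C\log N$. Hence $\pi$ satisfies the Poincar\'e inequality with constant $\Lambda_0=C\log N\ge1$.

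The generator is $\mathcal T+\mathcal S_p+\delta\mathcal S_q$, where
\[
\mathcal T=\ip p{D_q}-\ip{D\Phi}{D_p},\qquad\mathcal S_p=\Delta_p-\ip p{D_p},\qquad\mathcal S_q=\Delta_q-\ip{D\Phi}{D_q}.
\]
In $L^2(\Pi)$ we have $(\mathcal Tf,g)=(D_qf,D_pg)-(D_pf,D_qg)$. The semigroup is therefore generated by a closed sectorial form on $H^1(\Pi)$, and we may test its equation against any function in that space.

Let $f$ be a mean-zero solution, $f_0$ its average over $p$, and $f_\perp=f-f_0$. Put $\varphi=(-\mathcal S_q)^{-1}f_0$ and $g=\ip p{D\varphi}$. The Poincar\'e inequality gives $\|g\|^2\le\Lambda_0\|f_0\|^2$. Bochner's formula and convexity give $\|D^2\varphi\|\le\|f_0\|$. Since $\mathcal Tg=-f_0+(\ip p{D^2\varphi\,p}-\Delta\varphi)$ and $\mathcal S_pg=-g$,
\[
(\partial_tf,g)\ge\|f_0\|^2-(\sqrt2+\sqrt{\Lambda_0})\|f_\perp\|\|f_0\|-\delta\|D_qf\|\|f_0\| .
\]

Let $\mathsf j$ be the $p$-average of $pf$, so that $\|\mathsf j\|\le\|f_\perp\|$. Then $\partial_tf_0=-D_q^*\mathsf j+\delta\mathcal S_qf_0$. As $D_q(-\mathcal S_q)^{-1}D_q^*$ is an orthogonal projection,
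\[
(f,\partial_tg)=(\mathsf j,D\partial_t\varphi)\ge-\|f_\perp\|^2-\delta\|f_\perp\|\|D_qf\| .
\]
Adding the two bounds, and using the Gaussian Poincar\'e inequality for the second estimate below, we get
\[
\frac d{dt}(f,g)\ge\tfrac12\|f_0\|^2-C\Lambda_0\|f_\perp\|^2-C\delta\|D_qf\|^2,\qquad
\frac d{dt}\tfrac12\|f\|^2\le-\|f_\perp\|^2-\delta\|D_qf\|^2 .
\]
For small $c$, the functional $\frac12\|f\|^2-(c/\Lambda_0)(f,g)$ lies between $\frac14\|f\|^2$ and $\|f\|^2$, and its derivative is at most $-c\|f\|^2/(2\Lambda_0)$. Gr\"onwall's lemma completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{stat}}
\begin{proof}
(a) For any $y$, convexity and integration by parts give $\E\Phi(X)-\Phi(y)\le\E\ip{D\Phi(X)}{X-y}=N$. Hence $\Phi(\mu)\le\E\Phi(X)\le\min\Phi+N$.

Let $\|\cdot\|_K$ be the gauge of $K=\{y:\Phi(\mu+y)\le\Phi(\mu)+N\}$. Convexity gives $\|y\|_K\le1+(\Phi(\mu+y)-\min\Phi)/N$, so $\E\|X-\mu\|_K\le2$. If $\theta$ lies in the polar of $K$, then $\E\ip\theta{X-\mu}_+\le2$. The $L^1$ and $L^2$ norms of a centred log-concave variable are comparable, so $|\theta|\le C$. Thus the gauge is $C$-Lipschitz, and $\|-\mu\|_K\le\frac12$ if $c_0$ is small.

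By \cite[Theorem 1.5]{BK} and \cite{K}, every gauge and every isotropic log-concave vector $Z$ satisfy $\E\|G\|\le C\log N\,\E\|Z\|$. Since $\Sigma\succeq\frac12\Id$, this gives $\E\|G\|_K\le C\log N$. By Gaussian concentration, $\|G/M\|_K\le\frac12$ with probability at least $1-e^{-\ell}$. This proves the first two claims. For the third, use $\Phi(y)-\min\Phi\le4N+L|y|^2$ on the exceptional event.

(b) \emph{Second moment.} Let $\lambda=\delta/(2M)$, $Y=(1-\delta)X+\lambda G$ and $V=D\Phi(Y)-D\Phi(X)$. By convexity and (a), $\E\Phi(Y+\lambda G)\le\E\Phi(X)+3\delta N$. In the other direction, convexity, Gaussian integration by parts and \eqref{coco} give
\[
\E\Phi(Y+\lambda G)\ge\E\Phi(Y)+\lambda^2\E\Delta\Phi(Y),\qquad
\E\Phi(Y)\ge\E\Phi(X)-\delta N+\frac{\E|V|^2}{2L}.
\]
Therefore $\lambda^2\E\Delta\Phi(Y)+\E|V|^2/(2L)\le4\delta N$. Integration by parts in $X$ gives
\[
\E|D\Phi(X)|^2=(1-\delta)\E\Delta\Phi(Y)-\E\ip{D\Phi(X)}V .
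\]
Since $L=\delta^{-2}$, it follows that $\E|D\Phi(X)|^2\le2\E\Delta\Phi(Y)+\E|V|^2\lesssim N/\delta$.

\emph{Higher moments.} We use the argument of \cite{Ma}. By \eqref{coco},
\[
\tfrac12\bigl(\Phi(x)+\Phi(y)\bigr)-\Phi\bigl(\tfrac{x+y}2\bigr)\ge\frac{|D\Phi(x)-D\Phi(y)|^2}{8L}.
\]
The Pr\'ekopa--Leindler inequality then yields $\pi(|D\Phi|\le a)\,\pi(|D\Phi|\ge a+s)\le e^{-s^2/(4L)}$. Take $a^2=2\E|D\Phi(X)|^2$ and note that $L\lesssim N/\delta$.

\emph{The Laplacian.} For $u\ge0$, the function $\Psi=\Phi+\beta_u$ is convex with $L$-Lipschitz gradient. The map $x\mapsto x+D\Psi(x)/L$ is a diffeomorphism with Jacobian at least $\exp(\Delta\Psi/(2L))$. It increases $\Phi$ by at most $(|D\Phi|^2+2|D\Psi|^2)/(2L)$. Changing variables,
\[
\E\exp\Bigl(\frac{\Delta\Psi-|D\Phi|^2-2|D\Psi|^2}{2L}(X)\Bigr)\le1 .
\]
By \eqref{coco}, $|D\Psi-D\Phi|^2\le2L\beta_u$. Hence, in $L^r(\pi)$,
\[
\|\Delta\Psi\|_r\le C\bigl\||D\Phi|^2\bigr\|_r+CLr+CL\|\beta_u\|_r .
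\]
The case $u=0$ bounds $\Delta\Phi$. Since $\partial_u\beta_u=\frac12\Delta\Psi$, Gr\"onwall's lemma bounds $\beta_u$ for $u\le1/L$.
\end{proof}

\subsection{Proof of Proposition \ref{path}}
\begin{proof}
The drift of \eqref{sde} is Lipschitz and the noise is nondegenerate. By Girsanov's theorem, the relative entropy of the stationary solution, observed on the grid, with respect to \eqref{euler} is at most $\sigma$ times a moderate number. The sums in (iii) differ from the corresponding integrals by $\sqrt\sigma$ times a moderate number in $L^\ell$. Neither number depends on $\sigma$.

It is therefore enough to prove each estimate, with integrals in place of sums, for the stationary solution $(q_s,p_s)$ of \eqref{sde}. Bounds in $L^\ell$ suffice, by Markov's inequality and a union bound over the grid. Write $g_s=D\Phi(q_s)$ and $K=N/\delta$, and note that $\sqrt K\lesssim N$. At each time, $p_s$ is a standard Gaussian vector independent of $q_s$.

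Claim (i) and the bound on $\beta_{\delta s}$ follow from Proposition~\ref{stat} and the equivalence of moments for log-concave laws.

For the rest of (ii), let $Y_s=B(q_s,q_0)$. It\^o's formula gives
\[
dY_s=\bigl(\ip{g_s-g_0}{p_s-\delta g_s}+\delta\Delta\Phi(q_s)\bigr)ds+\sqrt{2\delta}\,\ip{g_s-g_0}{dW'} .
\]
The drift terms containing $\delta$ are $\lesssim\delta K=N$. For $s\le\delta$ the remaining drift term is also $\lesssim N$, because
\[
\ip{g_s-g_0}{p_s}=\ip{g_s}{p_s}-\ip{g_0}{p_0}+\Bigl\langle g_0,\int_0^s(g_r+p_r)\,dr-\sqrt2\,W_s\Bigr\rangle
\]
has norm $\lesssim\sqrt K+sK$. Put $y=\sup_{r\le s}\|Y_r\|_\ell$. The Burkholder--Davis--Gundy inequality and \eqref{coco} give $y\lesssim Ns+\sqrt{\delta Lsy}$. As $\delta L\lesssim N$, we obtain $y\lesssim Ns$. Reversing time and the sign of $p$ preserves the law of the process, so the same bound holds for $B(q_0,q_s)$.

For (iii), Proposition~\ref{stat}(a) gives $0\le B(0,q_s)\le2N+\ip{q_s}{g_s}$. Moreover
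\[
d\ip qp=\bigl(|p|^2-\delta\ip gp-\ip qp-\ip qg\bigr)ds+\sqrt{2\delta}\,\ip p{dW'}+\sqrt2\,\ip q{dW},
\]
and $\|\ip{q_s}{p_s}\|_\ell\lesssim\sqrt N$. Using \eqref{par}, we find $\int_0^hB(0,q_s)\,ds\lesssim Nh+\sqrt N\lesssim Nh$.

Finally let $F=\int_0^sg_r\,dr$ with $s\le h$. Then $F=p_0-p_s+Z$, where $|Z|^2\lesssim Nh$. Except with probability $2e^{-\ell}$, both $\xi=p_0$ and $\xi=-p_s$ satisfy $\Phi(\xi/M)\le\Phi(0)+2N$. For such $\xi$, convexity gives $\ip{g_r}\xi\le M(B(0,q_r)+2N)$ for every $r$. Hence
\[
|F|^2=\ip F{p_0}+\ip F{-p_s}+\ip FZ\lesssim Nh+|F|\sqrt{Nh},
\]
which proves the last claim.
\end{proof}

\subsection{Proof of Proposition \ref{solve}}

We first collect some standard properties of Gaussian matrices.

\begin{lemma}\label{rand}
Let $T\subset\R^n$ be compact and convex with $w(T)\le w$, where $w>0$, and let $u\in\R^n$. Let $A$ be an $m\times n$ matrix with independent $\bN(0,1/m)$ entries. With probability at least $1-Ce^{-cm}$,
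\begin{gather*}
|\theta|\le2|A\theta|+8w/\sqrt m\quad\text{for all }\theta\in T,\qquad\|A\|^2\le C(1+n/m),\qquad|Au|\le2|u|,\\
w(AT)\le Cw,\qquad\diam(AT)\le C(\diam T+w/\sqrt m).
\end{gather*}
\end{lemma}

\begin{proof}
Let $\theta_0$ be the point of $T$ nearest to the origin, and let $V=\{\theta/|\theta|:\theta\in T,\ |\theta|\ge8w/\sqrt m\}$. Writing $\theta=(\theta-\theta_0)+\theta_0$ shows that $w(V)\le\sqrt m/8+1$. Gordon's theorem \cite{Go} states that $\sqrt m\inf_{e\in V}|Ae|\ge\sqrt{m-1}-w(V)-s$ with probability at least $1-e^{-s^2/2}$. Taking $s=\sqrt m/8$ proves the first bound. The next two are standard \cite{V}.

The mean of $w(AT)$ is at most $w$. By Chevet's inequality \cite{V}, the mean of $\diam(AT)$ is at most $\diam T+2w/\sqrt m$. Both quantities are $(\diam T/\sqrt m)$-Lipschitz functions of $\sqrt m\,A$; for $w(AT)$ this follows from Bessel's inequality. Gaussian concentration and $\diam T\le\sqrt{2\pi}\,w$ give the last two bounds.
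\end{proof}

\begin{proof}[Proof of Proposition \ref{solve}]
Write $F=f+Q$. We argue by induction on $j$, and first take the derivatives to be exact.

If $j=0$, solve $Df(0)+DQ(x)=0$. Then $|DF(x)|\le\diam T\le r$. If $n\le b^2$, the ellipsoid method reaches a point with $|DF|\le r$ after $\lesssim n^2$ gradients, hence $\lesssim nb^4$ directional derivatives. Otherwise let $m=\lceil n/b\rceil\ge b$.

\emph{Step 1: one iteration.} Let $x_*$ minimize $F$, and put $\lambda=\eta/(C_1b\ell^2)$ with $C_1$ large. At the current point $y$, draw a fresh $m\times n$ matrix $A$ and apply Lemma~\ref{rand} to $T+DQ(y)$. Consider the function on $\R^m$
\[
z\mapsto f(y+A^\top z)+\ip{A\,DQ(y)}z+\frac{|z|^2}{16\lambda}.
\]
The gradient of its first term lies in $AT$. By Lemma~\ref{rand}, this set satisfies the hypotheses with $m$, $j-1$ and $C\sqrt b\,r$ in place of $n$, $j$ and $r$. By induction we find $z$ such that, with $x=y+A^\top z$ and $g=Df(x)+DQ(y)$,
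\[
|Ag+z/(8\lambda)|\le C\sqrt b\,r .
\]
Expanding the square and then using $|g|^2\le8|Ag|^2+Cbr^2$, we get
\[
\ip g{y-x}=-\ip{Ag}z\ge4\lambda|Ag|^2+\frac{|z|^2}{16\lambda}-C\lambda br^2\ge\frac\lambda2|g|^2+\frac{|z|^2}{16\lambda}-C\lambda br^2 .
\]
Since $f$ is convex and $Q$ is quadratic,
\[
F(x)-F(x_*)\le\ip g{x-x_*}+\frac{|x-y|^2}{2\eta}-\frac{|y-x_*|^2}{2\eta}.
\]
Here $|x-y|^2/(2\eta)\le Cb|z|^2/\eta\le|z|^2/(16\lambda)$. Compute $g$ with $n$ directional derivatives and set $y_+=y-\lambda g$. The last two displays combine to give
\begin{equation}\label{contr}
2\lambda\bigl(F(x)-F(x_*)\bigr)+|y_+-x_*|^2\le\Bigl(1-\frac\lambda\eta\Bigr)|y-x_*|^2+C\lambda^2br^2 .
\end{equation}

\emph{Step 2: a small function value.} After $C\ell\eta/\lambda\lesssim b$ iterations, \eqref{contr} gives $|y-x_*|^2\le C\lambda\eta br^2$. Perform $\lceil\eta/\lambda\rceil$ more, and let $\bar x$ be the average of their points $x$. Summing \eqref{contr},
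\[
F(\bar x)-F(x_*)\le C\lambda br^2\le\eta r_1^2,\qquad r_1:=r/(7\ell).
\]

\emph{Step 3: a small gradient.} Let $F_0=F$ and $\eta_k=2^{-k}\eta$. Apply Step 2 to $F_k$, call the result $x_k$, and set $F_{k+1}=F_k+|\cdot-x_k|^2/(2\eta_k)$. The quadratic part of $F_k$ has Hessian $\Id/\eta_k$, so $x_k$ is within $\sqrt2\,\eta_kr_1$ of the minimizer of $F_k$. The minimizer of $F_{k+1}$ is at least as close to $x_k$. Hence $|x_{k+1}-x_k|\le\sqrt2(\eta_k+\eta_{k+1})r_1$, and $|x_{k'}-x_k|\le5\eta_kr_1$ for $k'>k$.

Stop at the first $k'$ with $\eta_{k'}\le1/L'$; then $k'\le\ell$. The gradient of $F_{k'}$ is $2/\eta_{k'}$-Lipschitz, so $|DF_{k'}(x_{k'})|\le2r_1$. Therefore
\[
|DF(x_{k'})|\le2r_1+\sum_{k<k'}\frac{|x_{k'}-x_k|}{\eta_k}\le r .
\]

\emph{Cost and errors.} There are $\lesssim b$ iterations, each using $\lesssim n+mb^4$ derivatives. The total is $\lesssim nb^4$. By \eqref{contr} and strong convexity, all iterates and all data passed to the next level are moderate. The depth is bounded in terms of $\alpha$, and each use of Lemma~\ref{rand} fails with probability at most $Ce^{-cb}$, which is negligible. Errors in the derivatives enter only through the base cases and through $y_+$. They add negligible terms to the bounds above, and the tolerance $2r$ absorbs these.
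\end{proof}

\subsection{Proof of Proposition \ref{comp}}
\begin{proof}
Let $\theta_0$ be the point of $S$ nearest to $\theta$, and let $m=b+\lceil w^2/r^2\rceil$. Draw an $m\times N$ matrix $A$ and apply Lemma~\ref{rand} with $T=S-\theta$ and $u=\theta-\theta_0$. Compute $A\theta$ with $\lesssim mb$ evaluations.

By \eqref{width}, $\diam S\le\sqrt8\,b^Jr$. Proposition~\ref{solve} therefore applies, with $j=2J$ and tolerance $Cr$, to
\[
y\mapsto\Phi_{z,a}(z+A^\top y)-\ip{A\theta}y+\tfrac12|y|^2 .
\]
It returns $y$ such that $x=z+A^\top y$ and $g=D\Phi_{z,a}(x)$ satisfy $|A(g-\theta)+y|\le Cr$.

By convexity, and because $\theta_0\in S$,
\[
\ip g{x-z}\ge\Phi_{z,a}(x)-\Phi(z)\ge\ip{\theta_0}{x-z}-a .
\]
Hence $|y|^2\le Cr|y|-\ip{g-\theta}{x-z}\le(Cr+2|u|)|y|+a$, and so $|y|\le2|u|+Cr$. It follows that $|A(g-\theta)|\le2|u|+Cr$. Since $g-\theta\in T$, the first bound of Lemma~\ref{rand} gives the claim.
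\end{proof}

\subsection{Proof of Proposition \ref{tree}}
\begin{proof}
Arrange the cells of a window as the leaves of a $b$-ary tree of depth $J$. Each node $H$ is a time interval, of length $|H|$. All bounds below are on the event of Proposition~\ref{path}, and $\Lambda\lesssim1$ denotes an upper bound for the factors implicit there.

\emph{Leaves.} When a cell $H$ ends, choose one of its positions uniformly at random, call it $x_H$, and put $g_H=D\Phi(x_H)$. With $O(1)$ evaluations, compute a number $a_H$ with $N\le a_H-B(0,x_H)\le2N$. For an internal node $H$, let $\bar g_H$ and $a_H$ be the averages of these quantities over its cells.

Given the path, the variables $h^3B(0,x_H)$ are independent and nonnegative. By Proposition~\ref{path}(i) each is $\lesssim Nh^2$. By (iii), their sum over a window has mean $\lesssim Nh$. Bernstein's inequality shows that, outside a negligible event, every level of the tree satisfies
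\begin{equation}\label{asum}
\sum_H|H|\,a_H\lesssim Nh .
\end{equation}

\emph{Internal nodes.} When an internal node $H$ ends, let $\theta_H$ be the average of $g_{H'}$ over its $b$ children $H'$. Define $g_H$ by applying Proposition~\ref{comp} to $\theta_H$, with the set $S_H$ and tolerance $r_H$ given below. If the call exceeds its budget or meets a number that is not moderate, put $g_H=0$.
\begin{itemize}
\item If $|H|\le h^2$, let $z$ be the first position in $H$. Take $S_H=S(z,\Lambda N|H|)$ and $r_H^2=\Lambda N/h$. Proposition~\ref{path}(ii) shows that $\bar g_H\in S_H$. Together with \eqref{width} at $u=\delta|H|$, it also gives $w(S_H)\lesssim N\sqrt{|H|}/h$.
\item If $|H|>h^2$, take $S_H=S(0,a_H)$ and $r_H=a_H/\sqrt{Nh}$. Averaging the defining inequalities shows that $\bar g_H\in S_H$. Proposition~\ref{stat}(a) and \eqref{width} at $u=M^{-2}$ give $w(S_H)\le4Ma_H$.
\end{itemize}
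In both cases the condition $r\ge\sqrt a$ holds, and $b+w^2/r_H^2\lesssim N|H|/h$ by \eqref{par}. Each of the $J$ levels therefore costs $\lesssim b^4N$ evaluations per window.

\emph{Errors.} Put $e_H=0$ for cells. For internal nodes put $e_H=5\bar e_H+Cr_H$, where $\bar e_H$ is the average of $e_{H'}$ over the children. Induction on the level gives $\dist(\theta_H,S_H)\le|\theta_H-\bar g_H|\le\bar e_H$, and then, by Proposition~\ref{comp},
\[
|g_H-\theta_H|\le e_H,\qquad|g_H-\bar g_H|\le e_H .
\]
By \eqref{asum}, $\sum|H|r_H\lesssim\sqrt{Nh}$ on each level. Since the depth is $J$, the sum of $|H|e_H$ over the whole tree is $\lesssim\sqrt{Nh}$.

\emph{The estimator.} Fix a step $i$, and let $H(l)$ be the cell containing step $l$. Telescoping within the current window gives
\[
\begin{aligned}
F_i={}&\sigma\sum_{l<i\text{ in the unfinished cell}}D\Phi(q_l)
\;+\;\sigma\sum_{l\text{ in finished cells}}\bigl(D\Phi(q_l)-g_{H(l)}\bigr)\\
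&+\sum_{H\text{ finished, internal}}|H|\,(\theta_H-g_H)
\;+\sum_{H\text{ finished, maximal}}|H|\,g_H .
\end{aligned}
\]
This identity holds whatever the vectors $g_H$ are.

Estimate each of the first two sums by one uniformly chosen term, multiplied by the number of terms. By Proposition~\ref{path} and \eqref{coco}, these estimators have norms $\lesssim h^2\sqrt N$ and $\lesssim h\sqrt{LNh^3}=\sqrt{Nh}$ respectively.

For the third sum, choose $H$ with probability proportional to $|H|e_H$, and divide its term by that probability. The result has norm at most $\sum|H|e_H\lesssim\sqrt{Nh}$.

The fourth sum has at most $bJ$ terms and is kept whole. Its norm is $\lesssim\sqrt{Nh}$, because this is true of $F_i$ and of the other three sums.

Adding the four parts gives an unbiased estimator of $F_i$ of cost $b$. The finished tree of the preceding window gives one for $F^-$ in the same way.
\end{proof}

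\subsection{Proof of Proposition \ref{rej}}
\begin{proof}
Let $\mathsf Q$ be the law under which the $\zeta_j$ are independent standard Gaussian vectors. Then $d\mathsf P/d\mathsf Q=e^V$ with $V=\sum_j(\ip{u_j}{\zeta_j}-\frac12|u_j|^2)$.

For a dyadic interval $H\subset\{0,\dots,n-1\}$ of length at least two, let $i(H)$ be its first index and $j(H)$ the first index of its right half. Let $Z_H$ be the sum of the $\zeta_l$ over that right half. Then
\[
\sum_j\ip{u_j}{\zeta_j}=\Bigl\langle u_0,\sum_j\zeta_j\Bigr\rangle+\sum_H\ip{u_{j(H)}-u_{i(H)}}{Z_H}.
\]
For each $0\le s<d$, choose $H_s$ uniformly among the $2^s$ dyadic intervals of length $n2^{-s}$. Choose also a uniform index $j$, independent copies $U_j,U_j'$, and a standard Gaussian vector $G$. Define
\[
\widehat V=\Bigl\langle U_0,\sum_l\zeta_l\Bigr\rangle+\sum_{s<d}2^s\ip{U_{i(H_s)j(H_s)}}{Z_{H_s}}-\frac n2\ip{U_j}G\ip{U_j'}G .
\]
This costs $\lesssim k$ evaluations, and $\E[\widehat V\mid\zeta]=V$.

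Let $\chi$ denote projection onto $[-1,1]$, and put $\bar V=\E[\chi(\widehat V)\mid\zeta]$. The algorithm draws $\zeta\sim\mathsf Q$, then a Poisson number, of mean $2$, of conditionally independent copies $\widehat V_m$. It accepts $\zeta$ with probability $\prod_m\frac12(1+\chi(\widehat V_m))$, and otherwise starts again. Given $\zeta$, the acceptance probability is $e^{\bar V-1}\ge e^{-2}$. The output law is therefore proportional to $e^{\bar V}\mathsf Q$. Stopping after $\lesssim1$ copies of $\widehat V$ changes it negligibly.

Suppose first that every index is always regular. Under $\mathsf Q$, each of the first $d+1$ terms of $\widehat V$ is conditionally Gaussian with variance at most $\nu^2$, because its estimator depends only on earlier variables. The last term has $L^r$ norm at most $Cr\nu^2$. Since $d\le\ell$, we get $\|\widehat V\|_{2\ell}\le C\nu\ell^2\le1/e$ for small $c$. Hence $\|V-\bar V\|_2\le e^{-\ell}$. Errors in the inner products add a negligible term to this bound.

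Also $\E_{\mathsf Q}e^{2V}\le e^{\nu^2}$ and $\E_{\mathsf Q}e^{-V}\le e^{\nu^2}$. By Cauchy--Schwarz, $\E_{\mathsf Q}|e^V-e^{\bar V}|$ is negligible. This proves the claim in the regular case.

In general, let $j_*$ be the first irregular index. The event $\{j_*\le j\}$ depends only on $\zeta_0,\dots,\zeta_{j-1}$. Replace every index $l$ by $\min(l,j_*-1)$ in $u$ and in the estimators, with $U_{ll}=0$, and set all of them to zero if $j_*=0$. The resulting problem is always regular. Its law $\widetilde{\mathsf P}=e^{\widetilde V}\mathsf Q$ agrees with $\mathsf P$ off the event $E=\{j_*<n\}$. Thus $\|\mathsf P-\widetilde{\mathsf P}\|_{\rm TV}\le\rho$ and
\[
\mathsf Q(E)\le\widetilde{\mathsf P}(E)^{1/2}\bigl(\E_{\mathsf Q}e^{-\widetilde V}\bigr)^{1/2}\le C\sqrt\rho .
\]
The algorithm acts identically on the two problems unless one of its proposals lies in $E$, and the expected number of proposals is at most $e^2$.
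\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Let $P(q,\cdot)$ be the law of the position at time $t$ under \eqref{sde}, started at $q$ with a fresh Gaussian momentum. It preserves $\pi$, and the $L^2$ bound is Proposition~\ref{mix}.

We check regularity along the Euler chain, on a block of $n=\tau/\sigma$ steps. Form $U_j$ by inserting the estimators of Proposition~\ref{tree} into \eqref{shift}. Outside a negligible event,
\[
n|U_j|^2\lesssim\tau\Bigl(\frac{Nh}{h^2}+h^2\frac N{h^2}\Bigr)\lesssim\frac{\tau N}h .
\]

Now let $i<j$ lie in the block, and put $s=(j-i)\sigma\le h^3$. Estimate $R_j-R_i$ by $s\,(D\Phi(q_l)-\widehat F^-/h)$, where $l$ is uniform in $[i,j)$ and $\widehat F^-$ is the estimator of $F^-$. This has norm $\lesssim s\sqrt N/h\le\sqrt{Ns}$. By \eqref{coco} and Proposition~\ref{path}(ii),
\[
h^2|D\Phi(q_j)-D\Phi(q_i)|^2\lesssim Ns/h^2 .
\]
As $F^-$ is constant on the block, we obtain an estimator $U_{ij}$ with $|U_{ij}|^2\lesssim\sigma Ns/h^2$. Equivalently,
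\[
n^2|U_{ij}|^2\lesssim(\tau N/h)^2(j-i).
\]
By the choice of $\tau$, all indices in all blocks are regular, outside an event of negligible probability $\rho_0$.

Couple the algorithm, block by block, with the Euler chain equipped with the same estimators, starting both from $q_0\sim\pi$. Apply Proposition~\ref{rej} conditionally on the past, and then Jensen's inequality. The two first differ in a given block with probability at most $C\sqrt{\rho_0}$ plus a negligible term. There are $t/\tau\lesssim N/h$ blocks, a number that does not depend on $\sigma$. The Euler chain is at negligible distance from \eqref{sde}, as shown in the proof of Proposition~\ref{path}. Hence $\int\|\widehat P(q,\cdot)-P(q,\cdot)\|_{\rm TV}\,\pi(dq)\le\varepsilon$.

The blocks cost $\lesssim bN/h$ evaluations in total, and the estimators cost $\lesssim b^4N/h$. By \eqref{par} the sum is $\lesssim NL^{1/4+\alpha}$. Undoing the padding of Section~\ref{s3} replaces $N$ by $N+\sqrt L$.

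Finally, if $\pi_0\le\beta\pi$, then $\|\pi_0\widehat P-\pi_0P\|_{\rm TV}\le\beta\varepsilon$ and $\|\pi_0P-\pi\|_{\rm TV}\le\sqrt\beta\,\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{ens}}
\begin{proof}
We use the following result \cite[Theorem 49 and the remarks after it]{ALPW}. Run random walk Metropolis with proposal variance $1/(2\kappa mN)$, started from the Gaussian with covariance $\Id/(\kappa m)$ centred at the minimizer. After $O(N\kappa\log(N\kappa/\varepsilon'))$ steps its $\chi^2$ divergence from $\pi$ is at most $\varepsilon'$.

Run $I+1$ independent such chains, with $I=CN\log^C(N/\varepsilon)$. This costs $\tO(N^2\kappa)$. Up to an error $\varepsilon/3$ in total variation, the results are independent samples $X_0,q^{(1)},\dots,q^{(I)}$ from $\pi$.

An isotropic log-concave vector has norm at most $Cs\sqrt N$ with probability at least $1-e^{-s}$, for $s\ge1$. Truncation and the matrix Bernstein inequality \cite{V} then show that, with probability at least $1-\varepsilon/3$, the empirical mean and covariance of the $q^{(i)}$ satisfy the first two conditions of Assumption~\ref{ass}. Since $\cC\preceq2\Sigma\preceq(2/m)\Id$, the third condition holds with $L=2\kappa$.

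Starting from $X_0$, apply the algorithm of Theorem~\ref{main} $n$ times, with accuracy $\varepsilon/(3n)$. Given a good ensemble, the outputs are within $\varepsilon/3$ of the stationary Markov chain with kernel $P$. That chain has marginals $\pi$ and satisfies the covariance bound. Given a bad ensemble, take the comparison sequence to be independent with marginals $\pi$. The conditional marginals do not depend on the ensemble, so both properties survive averaging over it.
\end{proof}

\end{document}
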